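\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\title{Partial Ensemble Controllability of Bilinear Schr\"odinger Equations
under a Rank Condition: Direct and Converse Estimates of the $L^1$ Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We steer $N$ eigenvectors of the drift in a continuum of Schr\"odinger
equations whose coupling strength $\alpha$ ranges over $[0,1]$. The drift may
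have continuous spectrum and the coupling operator may be unbounded. Under a
Lie rank condition, small scalar controls approximate uniformly every
continuous curve of $SU(N)$ that starts at the identity, phases included. For
$\alpha$ bounded away from $0$, controls of $L^1$ norm $L$ achieve an error
$O(L^{-s})$ for $C^s$ targets and $O(e^{-cL^{1/\gamma}})$ for Gevrey targets
of order $\gamma>1$. If the levels are connected by non-resonant transitions,
the error on all of $[0,1]$ is at most a constant times the modulus of
continuity of the target at $1/L$. These orders are optimal when the coupling
is bounded. The control time is not estimated. The hydrogen atom serves as an
example.
\end{abstract}

\section{INTRODUCTION}

\subsection{Control of quantum systems}
A standard model for a particle in a potential $V_0$, exposed to a field of
adjustable amplitude $u(t)$, is
\[
\ii\,\partial_t\psi=(-\Delta+V_0)\psi+u(t)V_1\psi .
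\]
For discrete spectra, approximate controllability follows from the existence
of a non-resonant chain of transitions \cite{BCCS}, or more generally from a
rank condition on Galerkin approximations \cite{BCS}. Transfers between bound
states in the presence of continuous spectrum are studied in
\cite{Mirrahimi,periodic}. The geometric constructions use long, weak pulses.
Their cost is measured by the $L^1$ norm of $u$, which stays bounded as the
amplitude tends to zero.

\subsection{Ensemble controllability}
In a sample, each particle feels the field multiplied by its own factor
$\alpha$. One then looks for a single control that realizes a prescribed
transformation for every $\alpha$. Li and Khaneja \cite{LK06,LK09} solved this
problem for spins by combining Lie brackets with polynomial approximation; see
also \cite{BCR}.

Chambrion \cite{Ch13} carried their method to infinite dimension. His theorem
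prescribes, for $\alpha\in[0,1]$, the moduli of the entries of the propagator
on two levels. It requires either a basis of eigenvectors, or a bounded
coupling together with a condition on the essential spectrum. He conjectured
extensions to $N>2$ levels and to a mixed spectrum with an unbounded coupling.
He also pointed out that the bracket construction converges very slowly.

Adiabatic methods have since provided ensemble population transfers
\cite{ABS,LBS} and control of the propagator of a qubit with one input
\cite{RABS}. These works also allow dispersion in the drift, which we do not
consider. For the driftless two-level ensemble with $\alpha$ away from $0$,
Liang and Cheng \cite{LC} give explicit controls for smooth targets, with an
error bound that decays at best like the inverse of the duration. For the same
two-level model, Low, Yoder and Chuang \cite{LYC} characterize the responses
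of equiangular composite pulses and design optimal ones. Their method, now
called quantum signal processing, depends on exact computations in $SU(2)$.

This note proves both extensions conjectured in \cite{Ch13}, under a rank
condition, and relates the $L^1$ cost to the smoothness of the target. The
rank condition does not require any two-level subsystem to be addressable on
its own.

\subsection{Framework and notations}
In a complex Hilbert space $H$, we consider
\begin{equation}\label{EQ_main}
\frac{\dd\psi}{\dd t}=A\psi+u(t)\alpha B\psi,\qquad \alpha\in[0,1].
\end{equation}

\begin{assumption}\label{ASS_basic}
The operators $A,B$ and the vectors $\phi_1,\dots,\phi_N$, $N\ge2$, satisfy:
\begin{enumerate}
\item $A$ is skew-adjoint, $B$ is skew-symmetric, and $D(A)\cap D(B)$ is a
core for $A$;
\item for every real $v$ near $0$, $A+vB$ has a skew-adjoint extension $A_v$,
which we fix;
\item the $\phi_j$ are orthonormal, belong to $D(A)\cap D(B)$, and
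$A\phi_j=-\ii\lambda_j\phi_j$.
\end{enumerate}
\end{assumption}

Note that $A_0=A$. For a small piecewise constant $u$, the propagator
$\Upsilon^{u,\alpha}_{t,s}$ of (\ref{EQ_main}) is obtained by concatenating
the groups generated by the $A_{\alpha u(t)}$. Let $\pi_N$ be the orthogonal
projection on $\LN=\mathrm{span}(\phi_1,\dots,\phi_N)\simeq\mathbf C^N$. Let
$b_{jk}=\langle\phi_j,B\phi_k\rangle$, and let $E_{jk}$ be the matrix units.

Denote by $\Pi_\mu$ the orthogonal projection on $\ker(A+\ii\mu)$, which may
be $\{0\}$. For real $\nu$, define $B_\nu:\LN\to H$ by
\[
B_\nu\phi_j=\Pi_{\lambda_j+\nu}B\phi_j .
\]
The frequency $\nu$ is \emph{admissible} if $B_\nu$ and $B_{-\nu}$ take their
values in $\LN$. A \emph{signal} is a real-valued finite sum
$f(t)=\sum c_\nu e^{-\ii\nu t}$ over admissible frequencies. The matrix
$B[f]=\sum c_\nu B_\nu$ is skew-Hermitian, see (\ref{EQ_ergodic}) below. Let
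$\cV\subset\su(N)$ be the real vector space of the traceless matrices $B[f]$.

\begin{assumption}\label{ASS_rank}
$\cV$ generates the Lie algebra $\su(N)$.
\end{assumption}

This is a variant of the Lie--Galerkin condition of \cite{BCS}. If $H=\LN$ and
$\mathrm{tr}\,B=0$, then $\cV$ is spanned by the $\mathrm{ad}_A^kB$ and
generates an ideal of $\mathrm{Lie}(A,B)$. In that case Assumption
\ref{ASS_rank} is exactly the usual rank condition
$\mathrm{Lie}(A,B)\supset\su(N)$ for a single system.

A pair $\{j,k\}$ is a \emph{non-resonant transition} if
$\nu=\lambda_k-\lambda_j\ne0$, $b_{kj}\neq0$, $B_\nu=b_{kj}E_{kj}$ and
$B_{-\nu}=b_{jk}E_{jk}$. Then $\cV$ contains the plane
\[
\mathfrak p_{jk}=\{cE_{jk}-\bar cE_{kj}:c\in\mathbf C\}.
\]

\begin{assumption}\label{ASS_chain}
The non-resonant transitions form a connected graph on $\{1,\dots,N\}$.
\end{assumption}

Assumption \ref{ASS_chain} implies Assumption \ref{ASS_rank}. A ladder of
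three equally spaced levels with $0<|b_{12}|<|b_{23}|$ satisfies Assumption
\ref{ASS_rank} and has no non-resonant transition.

Let $I=[\alpha_0,1]$ with $0\le\alpha_0<1$. A \emph{target} is a continuous
curve $\hat\Upsilon:I\to SU(N)$. Its modulus of continuity is
\[
\omega(h)=\sup_{|\alpha-\alpha'|\le h}
\|\hat\Upsilon^\alpha-\hat\Upsilon^{\alpha'}\|,
\]
and $\omega(th)\le\lceil t\rceil\omega(h)$. The best error at cost $L>0$ is
\[
\cE_I(L)=\lim_{\delta\to0}\,\inf_u\,\sup_{\alpha\in I}
\|(\Upsilon^{u,\alpha}_{T,0}-\hat\Upsilon^\alpha)\pi_N\|,
\]
where the infimum is over all $T$ and all piecewise constant
$u:[0,T]\to[-\delta,\delta]$ with $\|u\|_{L^1}\le L$. The infimum increases as
$\delta$ decreases, so upper bounds on $\cE_I$ hold for every small $\delta$.

For non-integer $s>0$, $C^s$ is the H\"older class. A function is Gevrey of
order $\gamma\ge1$ if locally $\|F^{(r)}\|\le C^{r+1}r!^\gamma$ for all $r$;
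order $1$ means analytic. Membership in these classes on $I$ means membership
on a neighborhood of $I$. The positive constants $c,C$ may change from line to
line.

\subsection{Main results}

\begin{proposition}\label{PRO_full}
Let Assumption \ref{ASS_basic} hold, let $I=[0,1]$, and let $\hat\Upsilon$ be
a target with $\hat\Upsilon^0=\Id$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ASS_rank}, $\cE_I(L)\to0$ as $L\to\infty$.
\item[(b)] Under Assumption \ref{ASS_chain}, $\cE_I(L)\le C\omega(1/L)$ for
every $L>0$, with $C$ independent of the target.
\end{enumerate}
\end{proposition}

Away from $\alpha=0$, the rank condition alone gives rates.

\begin{proposition}\label{PRO_rates}
Let Assumptions \ref{ASS_basic} and \ref{ASS_rank} hold, and let
$\hat\Upsilon$ be a target on $I=[\alpha_0,1]$ with $\alpha_0>0$.
\begin{enumerate}
\item[(a)] $\cE_I(L)\le C(\omega(1/L)+1/L)$ for every $L>0$, with $C$
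independent of the target.
\item[(b)] If $\hat\Upsilon$ is $C^s$, then $\cE_I(L)=O(L^{-s})$.
\item[(c)] If $\hat\Upsilon$ is Gevrey of order $\gamma>1$, then
$\cE_I(L)=O(e^{-cL^{1/\gamma}})$ for some $c>0$. This also holds for
$\gamma=1$ if there is at least one non-resonant transition.
\end{enumerate}
\end{proposition}

For bounded couplings, these orders cannot be improved.

\begin{proposition}\label{PRO_converse}
Let Assumption \ref{ASS_basic} hold with $B$ bounded, and let
$I=[\alpha_0,1]$ with $\alpha_0\ge0$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, whenever $1\le\Lambda\le L$, some
$\Lambda$-Lipschitz curve $\hat\Upsilon:[0,1]\to SU(N)$ with
$\hat\Upsilon^0=\Id$ has $\cE_I(L)\ge c\Lambda/L$.
\item[(b)] If $\cE_I(L)=O(L^{-s})$ with $s>0$ not an integer, the target is
locally $C^s$ in the interior of $I$.
\item[(c)] If $\cE_I(L)=O(e^{-cL^{1/\gamma}})$ with $c>0$ and $\gamma\ge1$,
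the target is Gevrey of order $\gamma$ in the interior of $I$.
\end{enumerate}
\end{proposition}

A continuous curve in $U(N)$ starting at $\Id$ is a scalar phase times such a
curve in $SU(N)$. Proposition \ref{PRO_full} therefore also prescribes the
moduli of the entries of any $U(N)$-valued curve starting at $\Id$, which is
the form of the conclusion in \cite{Ch13}.

The hypotheses of \cite{Ch13} give Assumption \ref{ASS_chain} with $N=2$, and
make the frequency $0$ admissible.\footnote{If $\lambda_1$ or $\lambda_2$ is
multiple, we read the non-degeneracy condition of \cite{Ch13} as also
excluding couplings of $\phi_1,\phi_2$ to the rest of these two eigenspaces.
Some such reading is needed: if $A$ and $B$ commute with the exchange of
$\phi_2$ and a third eigenvector, then
$|\langle\phi_2,\Upsilon^{u,\alpha}_{T,0}\phi_1\rangle|^2\le1/2$.}
The nonnegative controls considered there are recovered in Proposition
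\ref{PRO_sign}. Compared with \cite{Ch13}, we gain the following:
\begin{itemize}
\item $N$ is arbitrary, phases are controlled, and resonances between the
controlled levels are allowed;
\item continuous spectrum and an unbounded $B$ may occur together, with no
condition on the essential spectrum;
\item the cost is estimated in terms of the smoothness of the target, with the
optimal order when $B$ is bounded.
\end{itemize}

\subsection{Content of the paper}
Section \ref{SEC_finite} proves the upper bounds for a driftless system on
$SU(N)$. Its main step, in Sections \ref{SEC_small} and \ref{SEC_blocks},
shows that any bracket generating space $\cV$ can imitate the two-level pulses
of Section \ref{SEC_aux} while losing only a constant factor in length.
Section \ref{SEC_infinite} transfers the bounds to (\ref{EQ_main}) and proves
Proposition \ref{PRO_converse}. Section \ref{SEC_example} treats the hydrogen
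atom.

\section{FINITE DIMENSIONAL PRELIMINARIES}\label{SEC_finite}

\subsection{Notations and result}
Assumption \ref{ASS_rank} holds throughout this section. A \emph{word} is a
product
\[
W(\alpha)=e^{\alpha X_1}\cdots e^{\alpha X_m},\qquad X_i\in\cV,
\]
and its \emph{length} is $|W|=\sum\|X_i\|$. Products and inverses of words are
words. When unitary factors are approximated separately, the lengths add and
the errors at most add.

\begin{proposition}\label{PRO_finite}
Propositions \ref{PRO_full} and \ref{PRO_rates} hold with $\cE_I(L)$ replaced
by
\[
e_I(L)=\inf_{|W|\le L}\,\sup_{\alpha\in I}\|W(\alpha)-\hat\Upsilon^\alpha\|.
\]
\end{proposition}

The proof occupies the rest of the section. References to Propositions
\ref{PRO_full} and \ref{PRO_rates} in it are to their versions for $e_I$.

\subsection{Lie brackets and factorization of the target}
Call $Z(\alpha)=\alpha W(\alpha)XW(\alpha)^{-1}$ an \emph{elementary field}
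when $W$ is a word and $X\in\cV$. For real $q$, $e^{qZ}$ is a word of length
$2|W|+|q|\|X\|$. Let $\cT$ be the real span of the elementary fields. Its
elements are entire functions of $\alpha$.

\begin{lemma}\label{LEM_Lie}
There are a basis $(Y_l)$ of $\su(N)$ and integers $m,k_l\ge1$ such that every
$\alpha^{k_l+jm}Y_l$, $j\ge0$, belongs to the closure $\overline{\cT}$ of
$\cT$ for locally uniform convergence on $\mathbf C$.
\end{lemma}
\begin{proof}
For $X\in\cV$, the space $\overline{\cT}$ is stable under conjugation by
$e^{t\alpha X}$, hence under $\alpha\,\mathrm{ad}_X$. Choose a basis made of
brackets $Y_l=[X_1,[X_2,\dots,X_{k_l}]]$ of elements of $\cV$. Then
$\alpha^{k_l}Y_l\in\overline{\cT}$.

The complexified adjoint representation is irreducible. By Burnside's theorem,
the nonempty products of operators $\mathrm{ad}_X$, $X\in\cV$, therefore span
$\mathrm{End}(\su(N))$. Every full matrix algebra has a multilinear
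noncommutative polynomial whose values are scalar and not all zero
\cite{Formanek,Razmyslov}. By multilinearity, this polynomial is nonzero on
some tuple of such products. If the tuple has $m$ factors $\mathrm{ad}_X$ in
total, then $\alpha^m\Id$ is a linear combination of products of operators
$\alpha\,\mathrm{ad}_X$. Hence $\alpha^m\overline{\cT}\subset\overline{\cT}$.
\end{proof}

\begin{proof}(Proposition \ref{PRO_full}(a))
By the Weierstrass theorem, $\alpha^k\mathbf R[\alpha^m]$ is dense in the
continuous functions on $[0,1]$ that vanish at $0$. So every continuous
$\xi:[0,1]\to\su(N)$ with $\xi(0)=0$ is a uniform limit of elements of $\cT$.
By the Lie--Trotter formula, $e^\xi$ is a uniform limit of words. Finally, the
target is the product of the curves
$(\hat\Upsilon^{(i-1)\alpha/M})^{-1}\hat\Upsilon^{i\alpha/M}$, $1\le i\le M$,
which have the form $e^\xi$ for large $M$.
\end{proof}

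Let $d=N^2-1$ and $Y\in\su(N)\setminus\{0\}$. Since $\su(N)$ is simple, it has
a basis $(g_lYg_l^{-1})_{l\le d}$ with $g_l\in SU(N)$. If $\alpha_0>0$, we
have just seen that words approximate the constants $g_l$ on $I$. Hence there
are words $W_l$ such that
\begin{equation}\label{EQ_frame}
(W_lYW_l^{-1})_{l\le d}\ \mbox{ is a basis at every }\alpha\in I.
\end{equation}

The next lemma reduces the problem to one-parameter subgroups. A similar
reduction is used for loops in \cite{OS}.

\begin{lemma}\label{LEM_factor}
Let $(Z_l(\alpha))_{l\le d}$ be a basis of $\su(N)$ depending analytically on
$\alpha\in I$, and let $F:I\to SU(N)$.
\begin{enumerate}
\item[(a)] If $F$ is $C^s$, or Gevrey of order $\gamma\ge1$, it is a finite
product of curves $e^{\varphi(\alpha)Z_l(\alpha)}$ with $\varphi$ real and in
the same class.
\item[(b)] If $F$ is $\Lambda$-Lipschitz, it is a product of at most $C$ such
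curves with $|\varphi|\le1$ and $\mathrm{Lip}\,\varphi\le C(\Lambda+1)$. If
also $F(\alpha_0)=\Id$ and the $Z_l$ are constant, one can have
$\varphi(\alpha_0)=0$ and $\mathrm{Lip}\,\varphi\le C\Lambda$. Here $C$ does
not depend on $F$ or $\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the inverse function theorem and compactness, every $g$ in a fixed
neighborhood of $\Id$ equals $\prod_l e^{x_l(\alpha,g)Z_l(\alpha)}$. The $x_l$
are analytic, Lipschitz, bounded by $1$, and vanish at $g=\Id$. They do not
depend on $\alpha$ if the $Z_l$ do not. Given a homotopy $h(\alpha,t)$,
$0\le t\le1$, from $\Id$ to $F$, we apply this to the factors
$h(\alpha,\frac{i-1}M)^{-1}h(\alpha,\frac iM)$ of $F$, with $M$ large.

For (a), follow a path of constants from $\Id$ to $F(\alpha_0)$, and then the
curves $F(\alpha_0+t(\alpha-\alpha_0))$.

For (b), we may assume $\Lambda>0$. Extend $F$ by $F(1)$ to the right and put
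$x=\Lambda(\alpha-\alpha_0)\ge0$. It suffices to find $h$ whose Lipschitz
constant in $(x,t)$ depends only on $N$, with $h=\Id$ on $x=0$ when
$F(\alpha_0)=\Id$. For integer $x$, let $h(x,\cdot)$ be a minimizing geodesic
from $\Id$ to the value of $F$. This defines $h$ on the boundaries of unit
squares, as loops with a uniform Lipschitz bound. By the Arzel\`a--Ascoli
theorem, every loop with this bound is uniformly close to one of finitely many
smooth loops. Each of the latter bounds a smooth disc, because $SU(N)$ is
simply connected. Joining the two loops by short geodesics and attaching the
disc extends $h$ to each square with a uniform bound.
\end{proof}

\subsection{An auxiliary two-level construction}\label{SEC_aux}
Put $z=e^{\ii\alpha}$, $Y_0=\mathrm{diag}(\ii,-\ii)$ and
\[
R(\zeta)=\frac1{\sqrt{1+|\zeta|^2}}
\begin{pmatrix}1&\zeta\\-\bar\zeta&1\end{pmatrix}.
\]
Let $\mathcal P_n$ be the set of polynomials
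$p(\alpha)=\sum_{|k|\le n}\hat p(k)z^k$ with real coefficients and
$|p|\le3/2$ on $\mathbf R$.

The following lemma combines three known tools: the Shinnar--Le Roux recursion
\cite{SLR}, the nonlinear Plancherel identity (see \cite{AMT}), and the
amplitude amplification step of \cite{BCCKS}.

\begin{lemma}\label{LEM_two}
For $p\in\mathcal P_n$ there are real numbers $r_{-n},\dots,r_n$ with
$\sum r_k^2\le2$ and the following property. Let
\[
U=R(r_{-n}z^{-n})\cdots R(r_nz^n),\quad P=U\tilde UU\,R(-1)^2,
\]
where $\tilde U$ is the product defining $U$, taken in reverse order. Then,
for all real $\alpha$ and $\varphi$,
\begin{equation}\label{EQ_two}
\|P(\alpha)-e^{\varphi Y_0}\|\le4|p(\alpha)-e^{\ii\varphi}|.
\end{equation}
\end{lemma}
\begin{proof}
Let $b=p/2$, so that $1-|b|^2\ge7/16$. The Fej\'er--Riesz theorem gives a
unique polynomial $a$ in $1/z$, of degree at most $2n$ and without zeros in
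$|z|\ge1$, such that $\hat a(0)>0$ and $|a|^2+|b|^2=1$ on $|z|=1$. By
uniqueness its coefficients are real. The minimum principle gives
$\hat a(0)^2\ge7/16$.

Consider any pair $(a,b)$ with real coefficients, $|a|^2+|b|^2=1$ and
$\hat a(0)>0$, where $b$ has frequencies in $[l,m]$ and $a$ in $[l-m,0]$. Set
$r_m=\hat b(m)/\hat a(0)$ and
\begin{align*}
(a',b')&=(a,b)R(r_mz^m)^{-1}\\
&=(1+r_m^2)^{-1/2}(a+r_mz^{-m}b,\ b-r_mz^ma).
\end{align*}
Then $\hat b'(m)=0$ and $\hat a'(0)=\hat a(0)\sqrt{1+r_m^2}$. If $m=l$, this
forces $(a',b')=(1,0)$. If $m>l$, the coefficient of $z^{m-l}$ in
$|a'|^2+|b'|^2=1$ shows that $\hat a'(l-m)=0$, and we can continue with $m-1$.

Starting from $[l,m]=[-n,n]$, we obtain $U$ with first row $(a,b)$. Moreover
$\prod(1+r_k^2)=\hat a(0)^{-2}\le16/7$, so $\sum r_k^2\le2$.

Since $\tilde U=Y_0U^{-1}Y_0^{-1}$, the first row of $\tilde U$ is
$(\bar a,b)$. Multiplying out, the first row of $U\tilde UU$ is
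\[
\big(a(1-|p|^2),\ p+\tfrac12p(1-|p|^2)\big).
\]
With $\epsilon=|p-e^{\ii\varphi}|$ we have $|1-|p|^2|\le5\epsilon/2$. So this
row differs from $(0,e^{\ii\varphi})$ by at most $5\epsilon/2$ and
$23\epsilon/8$ in its two entries. Now $(0,e^{\ii\varphi})$ is the first row
of $e^{\varphi Y_0}R(1)^2$, and the distance between two elements of $SU(2)$
is the Euclidean distance between their first rows. This gives (\ref{EQ_two}).
\end{proof}

\begin{lemma}\label{LEM_scalar}
Let $\varphi$ be real, odd and $2\pi$-periodic. The distance from
$f=e^{\ii\varphi}$ to $\mathcal P_n$ is
\begin{enumerate}
\item[(a)] at most $C\,\mathrm{Lip}\,\varphi/n$ uniformly on $\mathbf R$, for
$n\ge1$;
\item[(b)] $O(n^{-s})$ uniformly on $\mathbf R$, if $\varphi$ is $C^s$;
\item[(c)] $O(e^{-cn})$ uniformly on a compact set $K$, if $\varphi$ is
$C^\infty$ on $\mathbf R$ and analytic near $K$.
\end{enumerate}
\end{lemma}
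\begin{proof}
The Fourier coefficients of $f$ are real. Parts (a) and (b) are Jackson's
theorems \cite[Ch.~7]{DL}. In (a) the kernel is even and nonnegative, so $p$
has real coefficients and $|p|\le1$. In (b), replace $p(\alpha)$ by
$(p(\alpha)+\overline{p(-\alpha)})/2$ and take $n$ large.

For (c), let $p$ be the convolution of $f$ with the kernel
$\cos^{2n}(t/2)\sin((n+\frac12)t)/\sin(t/2)$, of degree $2n$ and mean $1$. Its
Fourier coefficients lie in $[0,1]$ and each tends to $1$. Thus $p\to f$
uniformly, and $p\in\mathcal P_{2n}$ for large $n$. The difference
$p(\alpha)-f(\alpha)$ is a fixed linear combination of the two integrals
\[
\int_{-\pi}^{\pi}\Big(\frac{1+e^{\pm\ii t}}2\Big)^{2n}e^{\pm\ii t/2}\,
\frac{f(\alpha-t)-f(\alpha)}{\sin(t/2)}\,\dd t .
\]
For $\alpha\in K$, the last quotient is holomorphic and bounded on a fixed
disc about $t=0$. Deform the path to avoid $0$ along a half circle in
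$\pm\mathrm{Im}\,t>0$. On the new path, $|1+e^{\pm\ii t}|/2$ is bounded by a
constant smaller than $1$.
\end{proof}

\subsection{If the transitions are non-resonant}
Let $\{j,k\}$ be a non-resonant transition and $Y\in\mathfrak p_{jk}$ with
$\|Y\|=1$. In a suitable orthonormal basis of $\mathrm{span}(\phi_j,\phi_k)$,
$Y=Y_0$ and $-\ii\mathfrak p_{jk}$ is the plane of real symmetric traceless
matrices. This plane is stable under conjugation by the rotations $R(r)$, $r$
real, and
\[
R(rz^l)=e^{l\alpha Y/2}R(r)e^{-l\alpha Y/2}.
\]
After cancellations, $P$ is a product of such rotations and of $12n$ factors
$e^{\pm\alpha Y/2}$. Moving the rotations to the right gives
$P(\alpha)=W(\alpha)P(0)$, where $W$ is a word of length at most $6n$; it is a
composite pulse as in \cite{LYC}. By (\ref{EQ_two}),
\begin{equation}\label{EQ_exact}
\|W(\alpha)-e^{\varphi Y}\|\le4|p(\alpha)-e^{\ii\varphi}|+4|p(0)-1|.
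\end{equation}

\begin{proof}(Proposition \ref{PRO_full}(b))
We first approximate constants. Let $\kappa_n$ be the Fej\'er kernel of degree
$n$ divided by its value at $0$, and let $s_n$ be the Fej\'er mean of
$\mathrm{sign}(\sin\alpha)$. For real $\theta$, the polynomial
\[
p=(1-\kappa_n)\cos\theta+\kappa_n+\ii s_n\sin\theta
\]
has real coefficients, $|p|\le\sqrt2$ and $p(0)=1$. The usual bounds on the
Fej\'er kernel give $|p(\alpha)-e^{\ii\theta}|\le C/(1+n\alpha)$ on $[0,1]$.
Under Assumption \ref{ASS_chain}, each $g\in SU(N)$ is a finite product of
matrices $e^{\theta Y}$ with $Y$ as above. By (\ref{EQ_exact}), there are
words $G_n$ with
\begin{equation}\label{EQ_const}
|G_n|\le C_gn,\qquad\|G_n(\alpha)-g\|\le\frac{C_g}{1+n\alpha}.
\end{equation}

Now fix one such $Y$ and a basis $Z_l=g_lYg_l^{-1}$. The geodesic
interpolation $F$ of the target at the points $i/n$ is within $C\omega(1/n)$
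of it, and is $\Lambda$-Lipschitz with $\Lambda\le Cn\omega(1/n)$. By Lemma
\ref{LEM_factor}(b), it suffices to approximate $ge^{\varphi Y}g^{-1}$, where
$g$ is one of the $g_l$, $\varphi(0)=0$ and
$\mathrm{Lip}\,\varphi\le C\Lambda$.

Extend $\varphi$ to an odd $2\pi$-periodic function with the same Lipschitz
constant. Lemma \ref{LEM_scalar}(a) and (\ref{EQ_exact}) give a word $W$ with
$|W|\le6n$ and $\|W-e^{\varphi Y}\|\le C\Lambda/n$. By (\ref{EQ_const}),
\begin{align*}
\|G_ne^{\varphi Y}G_n^{-1}-ge^{\varphi Y}g^{-1}\|
&\le2\|G_n-g\|\,\|e^{\varphi Y}-\Id\|\\
&\le\frac{C\Lambda\alpha}{1+n\alpha}\le\frac{C\Lambda}n .
\end{align*}
Using the words $G_nWG_n^{-1}$, we get $e_I(Cn)\le C\omega(1/n)$ for $n\ge1$.
The empty word gives $e_I\le\omega(1)$. The subadditivity of $\omega$ now
yields the bound for every $L>0$.
\end{proof}

\subsection{The general case: targets near the identity}\label{SEC_small}
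From now on $\alpha_0>0$, and only Assumption \ref{ASS_rank} is used. Fix
$X\in\cV$, scaled so that the largest and smallest eigenvalues of $-\ii X$
differ by $1$. Choose a unit eigenvector for each of them, in this order. We
embed $SU(2)$ in $SU(N)$, and $\su(2)$ in $\su(N)$, by means of these two
vectors. Put
\[
(\tau G)(\alpha)=e^{\alpha X}G(\alpha)e^{-\alpha X},
\]
so that $\tau^kR(r)=R(rz^k)$. If the $G_i$ are words and $(k_i)$ is a monotone
sequence in $[-n,n]$, adjacent exponentials cancel in part, and
\begin{equation}\label{EQ_telescope}
\Big|\prod_i\tau^{k_i}G_i\Big|\le4n\|X\|+\sum_i|G_i|.
\end{equation}

For $\beta>0$ and $\gamma>1$, let $w(k)=e^{\beta|k|^{1/\gamma}}$. Let $\cA$ be
the space of matrix functions on $I$ for which
\[
\|G\|_{\cA}=\inf\Big\{\sum_{k\in\mathbf Z}\|c_k\|w(k):
G=\sum c_kz^k\mbox{ on }I\Big\}
\]
is finite. It is a quotient of a weighted Wiener algebra by a closed ideal,
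hence a Banach algebra. Its norm dominates the uniform norm.

Multiply $G$ by a cutoff of Gevrey order less than $\gamma$, equal to $1$ on
$I$, and expand in Fourier series. This shows that a Gevrey function of order
$\gamma$ belongs to $\cA$ when $\beta$ is small. It also shows that, for every
$\beta$, a function holomorphic on a complex neighborhood $\Omega$ of $I$
satisfies
\begin{equation}\label{EQ_holo}
\|G\|_{\cA}\le C_\Omega\sup_\Omega\|G\|.
\end{equation}

In an eigenbasis of $X$, $\tau^k$ multiplies each entry by a function
$e^{\ii k\mu\alpha}$ with $|\mu|\le1$. This function equals
$z^{k'}e^{\ii\theta\alpha}$ with $k'$ an integer, $|k'|\le|k|$ and
$|\theta|\le1$. By (\ref{EQ_holo}),
\begin{equation}\label{EQ_tau}
\|\tau^kG\|_{\cA}\le Cw(k)\|G\|_{\cA}.
\end{equation}
This estimate is the reason for choosing the extreme eigenvalues.

To first order, the next construction is the Fourier synthesis of
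\cite{PK,LC}. We solve the full nonlinear equation in $\cA$ instead of
repeating a first order pulse.

\begin{lemma}\label{LEM_small}
There are $\eta,C>0$ with the following property. If $G\in\cA$ takes its
values in $SU(N)$ and $\|G-\Id\|_{\cA}\le\eta$, then for every $n\ge1$ some
word of length at most $Cn$ is within $C/w(n)$ of $G$ on $I$.
\end{lemma}
\begin{proof}
Let $\cA_0$ be the real Banach space of $\su(N)$-valued elements of $\cA$. Let
$S_1=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and
$S_2=\left(\begin{smallmatrix}0&\ii\\\ii&0\end{smallmatrix}\right)$ in
$\su(2)$. Then
\begin{align*}
2\cos(k\alpha)S_1&=\tau^kS_1+\tau^{-k}S_1,\\
2\sin(k\alpha)S_1&=\tau^{-k}S_2-\tau^kS_2 .
\end{align*}
Take $W_l$ as in (\ref{EQ_frame}) with $Y=S_1$. The dual basis is analytic on
$I$. By (\ref{EQ_holo}), every element of $\cA_0$ is therefore
$\sum_lf_lW_lS_1W_l^{-1}$ with real scalar $f_l\in\cA$. Expanding the $f_l$ in
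sines and cosines, we see that
\begin{equation}\label{EQ_linear}
q\mapsto\sum_{l,j,k}q_{ljk}W_l(\tau^kS_j)W_l^{-1}
\end{equation}
maps the space of real families with $\|q\|=\sum|q_{ljk}|w(k)<\infty$ onto
$\cA_0$. It is bounded by (\ref{EQ_tau}).

The binomial series in $1-\alpha^m$ converges to $\alpha^{-k_l}$ uniformly on
a complex neighborhood of $I$. By Lemma \ref{LEM_Lie} and (\ref{EQ_holo}), the
constants $S_1,S_2$ are limits in $\cA$ of elements of $\cT$. Surjective
operators form an open set. So, by (\ref{EQ_tau}), the map (\ref{EQ_linear})
stays onto when $S_1,S_2$ are replaced by nearby elements of $\cT$. These are
combinations of finitely many elementary fields $Z_1,\dots,Z_J$. Hence
(\ref{EQ_linear}) is also bounded and onto with $Z_1,\dots,Z_J$ in place of
$S_1,S_2$.

This last map is the differential at $0$ of
\[
\Phi(q)=\prod_{l=1}^d\prod_{j=1}^J
W_l\Big(\prod_{k\in\mathbf Z}\tau^k(e^{q_{ljk}Z_j})\Big)W_l^{-1},
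\]
where $k$ increases from left to right. By (\ref{EQ_tau}), the power series of
$\Phi$ in $\cA$ is majorized by $e^{C\|q\|}$. Thus $\log\Phi$ is a $C^1$ map
into $\cA_0$ near $0$, and its differential at $0$ is onto. By Graves' theorem
\cite{Graves}, such a map sends every neighborhood of $0$ onto a neighborhood
of $0$. For small $\eta$, we thus have $G=\Phi(q)$ with $\|q\|\le1$.

Delete the factors with $|k|>n$. They are unitary on $I$, so the uniform error
is at most $C\sum_{|k|>n}|q_{ljk}|\le C/w(n)$. Each remaining
$e^{q_{ljk}Z_j}$ is a word of bounded length. By (\ref{EQ_telescope}), the
total length is at most $Cn$.
\end{proof}

\subsection{The general case: cutting a pulse into blocks}\label{SEC_blocks}
Applying Lemma \ref{LEM_small} to each factor of $U$ would lose a power of
$\log n$. The bound $\sum r_k^2\le2$ lets us treat many factors at once.

\begin{lemma}\label{LEM_blocks}
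For every $s>0$ there are $C,n_0$ such that, for all $n\ge n_0$ and
$p\in\mathcal P_n$, the curve $P$ of Lemma \ref{LEM_two} is within $Cn^{-s}$
on $I$ of a word of length at most $Cn$.
\end{lemma}
\begin{proof}
Take $w(k)=e^{\sqrt{|k|}}$ and $m=\lfloor(\log n)^2/25\rfloor$, so that
$w(m)\le n^{1/5}$. Call $k$ \emph{large} if $|r_k|>n^{-1/4}$. There are at
most $2\sqrt n$ large indices. Cut the other indices into at most
$(2n+1)/m+2\sqrt n+1$ blocks, each made of at most $m$ consecutive integers.

The product of the factors of $U$ over a block starting at $k$ is $\tau^kG$,
where $G=\prod_jR(r_{k+j}z^j)$ and $0\le j<m$. For $|r|\le1$ we have
$\|R(rz^j)-\Id\|_{\cA}\le3|r|w(j)$. Therefore
\[
\|G-\Id\|_{\cA}\le\exp(3mn^{-1/20})-1\le\eta
\]
when $n\ge n_0$. A large index contributes $\tau^kR(r_k)$, and $R(r_k)$ is a
product of a bounded number of constant rotations within $\eta$ of $\Id$.
Altogether,
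\[
U=\prod_{i=1}^M\tau^{k_i}G_i,\qquad M\le\frac{Cn}{(\log n)^2},
\]
with $(k_i)$ monotone in $[-n,n]$ and $\|G_i-\Id\|_{\cA}\le\eta$.

Apply Lemma \ref{LEM_small} to each $G_i$, with
$\lceil(s+1)^2(\log n)^2\rceil$ in place of $n$. Each resulting word has
length at most $C(\log n)^2$ and error at most $Cn^{-s-1}$. The total error is
at most $Cn^{-s}$, and the total length is at most $Cn$ by
(\ref{EQ_telescope}). The same argument applies to $\tilde U$, in reverse
order, and to the rotation $R(-1)^2$.
\end{proof}

\begin{proof}(Proposition \ref{PRO_rates})
Use Lemma \ref{LEM_factor} with the basis (\ref{EQ_frame}) for $Y=Y_0$. The
$W_l$ are fixed words, so it suffices to approximate curves $e^{\varphi Y_0}$.

(a) Replace the target by its geodesic interpolation at $n+1$ equally spaced
points of $I$. The error is at most $C\omega(1/n)$ and the Lipschitz constant
is $\Lambda\le Cn\omega(1/n)$. Since $|\varphi|\le1$ and $\alpha_0>0$, each
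$\varphi$ has an odd $2\pi$-periodic extension with Lipschitz constant at most
$C(\Lambda+1)$. Lemmas \ref{LEM_scalar}(a), \ref{LEM_two} and
\ref{LEM_blocks}, with $s=1$, give $e_I(Cn)\le C(\omega(1/n)+1/n)$ for
$n\ge n_0$. Bounded values of $L$ are covered by $e_I\le2$.

(b) Extend $\varphi$ to an odd $2\pi$-periodic $C^s$ function, and use Lemmas
\ref{LEM_scalar}(b), \ref{LEM_two} and \ref{LEM_blocks}.

(c) If $\gamma>1$, choose $\beta$ so that $\varphi\in\cA$. For a large fixed
$M$, Lemma \ref{LEM_small} applies to $e^{\varphi Y_0/M}$. Take the $M$th
power of the resulting word.

If $\gamma=1$ and $\{j,k\}$ is non-resonant, use instead a unit
$Y\in\mathfrak p_{jk}$ in (\ref{EQ_frame}). Extend $\varphi$ to a smooth odd
$2\pi$-periodic function which is analytic near $I$ and vanishes near $0$.
Conclude by (\ref{EQ_exact}) and Lemma \ref{LEM_scalar}(c) with
$K=I\cup\{0\}$.
\end{proof}

This completes the proof of Proposition \ref{PRO_finite}.

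\section{INFINITE DIMENSIONAL ESTIMATES}\label{SEC_infinite}

\subsection{Outline of the proof}
We show that (\ref{EQ_main}) can follow any word, with any precision, at a
cost proportional to its length. The operator $B$ is only applied to vectors
of $\LN$, so it need not be bounded. The rest of the spectrum is handled by
von Neumann's mean ergodic theorem, which states that
$\frac1S\int_0^Se^{-t(A+\ii\mu)}\dd t\to\Pi_\mu$ strongly as $S\to\infty$.
Applied to the vectors $B\phi_j$, it gives, for every signal $f$,
\begin{equation}\label{EQ_ergodic}
\frac1S\int_0^Sf(t)e^{-tA}Be^{tA}\pi_N\,\dd t\longrightarrow B[f]\pi_N .
\end{equation}
The convergence is in norm, because $\LN$ has finite dimension.

\subsection{Averaging with an arbitrary spectrum}
As in \cite{periodic,Ch13}, the control repeats a weak pulse.

\begin{lemma}\label{LEM_track}
Let Assumption \ref{ASS_basic} hold, let $f$ be a signal and $\varepsilon>0$.
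For every small enough $\delta>0$ there is a piecewise constant
$u:[0,T]\to\{0,\pm\delta\}$ with $\|u\|_{L^1}\le\|f\|_\infty$ and
\[
\sup_{\alpha\in[0,1]}
\|(\Upsilon^{u,\alpha}_{T,0}-e^{\alpha B[f]})\pi_N\|\le2\varepsilon .
\]
If $f\ge0$, one can take $u\ge0$, and $A_v$ is only needed for $v\ge0$.
\end{lemma}
\begin{proof}
We may assume $K=\|f\|_\infty>0$. For a step function $h$ on $[0,S]$, put
\[
M=\int_0^Sh(t)e^{-tA}Be^{tA}\pi_N\,\dd t .
\]
On $[0,S]$, the function $f/K$ is a weak-$*$ limit of step functions with
values in $\{0,\pm1\}$, or in $\{0,1\}$ if $f\ge0$. By (\ref{EQ_ergodic}), we
can fix $S$ and such an $h$ with $\|\frac KSM-B[f]\pi_N\|\le\varepsilon$.

As $v\to0$, $A_v\psi\to A\psi$ for $\psi$ in a core of $A$. By the
Trotter--Kato theorem \cite[VIII.1.6 and IX.2.16]{Kato}, this implies
$e^{tA_v}\to e^{tA}$ strongly. For $\phi\in\LN$, the curve $e^{tA}\phi$ stays
in $\LN\subset D(A_v)$. Differentiating $\Upsilon^{vh,1}_{S,t}e^{tA}\phi$ with
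respect to $t$ gives
\[
\Upsilon^{vh,1}_{S,0}\phi=e^{SA}\phi
+v\int_0^Sh(t)\Upsilon^{vh,1}_{S,t}Be^{tA}\phi\,\dd t .
\]
By dominated convergence, the right side is $e^{SA}(\phi+vM\phi)+o(v)$. Taking
$v=\alpha\delta$, we obtain, uniformly in $\alpha\in[0,1]$,
\[
\Upsilon^{\delta h,\alpha}_{S,0}\pi_N=e^{SA}(\pi_N+\alpha\delta M)+o(\delta).
\]

By recurrence on a finite dimensional torus, there is $S_\delta\ge S$ with
$\|(e^{S_\delta A}-\Id)\pi_N\|\le\delta^2$. Extend $\delta h$ by $0$ up to
time $S_\delta$, and call $\Gamma^\alpha$ the propagator of this cycle. With
$\theta=\delta S/K$,
\[
\|(\Gamma^\alpha-e^{\alpha\theta B[f]})\pi_N\|\le\theta\varepsilon+o(\theta).
\]
Repeat the cycle $\lfloor1/\theta\rfloor$ times. The errors add, because
$\Gamma^\alpha$ is unitary and $e^{\alpha\theta B[f]}$ is unitary on $\LN$.
The final error is at most $\varepsilon+o(1)$, and the cost is at most
$\delta S/\theta=K$.
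\end{proof}

\begin{proof}(Propositions \ref{PRO_full} and \ref{PRO_rates})
Choose a signal for each element of a basis of $\cV$. This gives a constant
$K_0$ such that every $X\in\cV$ equals $B[f]$ with
$\|f\|_\infty\le K_0\|X\|$. Apply Lemma \ref{LEM_track} to each factor of a
word, and concatenate the controls. Since $\varepsilon$ is arbitrary,
$\cE_I(K_0L)\le e_I(L)$. Proposition \ref{PRO_finite} concludes.
\end{proof}

\subsection{If $B$ is bounded}
Let $B$ be bounded and $\|u\|_{L^1}\le L$. Then $\Upsilon^{u,\zeta}_{T,0}$ is
an entire function of $\zeta$. Each generator is a skew-adjoint operator plus
an operator of norm $|u(t)|\,|\mathrm{Im}\,\zeta|\,\|B\|$. Hence
\begin{equation}\label{EQ_type}
\|\Upsilon^{u,\zeta}_{T,0}\|\le e^{\sigma|\mathrm{Im}\,\zeta|},
\qquad\sigma=(1+\|B\|)L.
\end{equation}
We follow Bernstein's method for inverse approximation theorems
\cite[Ch.~7]{DL}, in a local form. It uses no bound on the amplitude of $u$.

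\begin{lemma}\label{LEM_Bernstein}
Let $Q$ be entire with $|Q(\zeta)|\le2e^{\sigma|\mathrm{Im}\,\zeta|}$, and
$|Q|\le2\epsilon$ on $I$, where $0<\epsilon\le1$. If $x\in I$ is at distance
at least $\rho>0$ from the ends of $I$, then for $r\ge1$
\[
|Q^{(r)}(x)|\le2\epsilon\Big(\frac{2eM}\rho\Big)^r,\quad
M=\sigma+\log\frac1\epsilon+r.
\]
\end{lemma}
\begin{proof}
Let $|\zeta-x|\le\rho/2$ and $y=|\mathrm{Im}\,\zeta|$. Seen from $\zeta$ in
its half-plane, $\mathbf R\setminus I$ has harmonic measure at most $2y/\rho$.
The two-constants theorem, applied to $e^{\pm\ii\sigma\zeta}Q/2$, gives
\[
|Q(\zeta)|\le2e^{\sigma y}\epsilon^{1-2y/\rho}\le2\epsilon\,e^{2My/\rho}.
\]
Use Cauchy's inequality on the circle of radius $\rho r/(2M)$.
\end{proof}

\begin{proof}(Proposition \ref{PRO_converse})
(a) For a large constant $K$, let $\theta=\Lambda/(K\sigma)\le1$ and
\[
\hat\Upsilon^\alpha=\exp\big(\theta\sin(K\sigma\alpha)(E_{12}-E_{21})\big).
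\]
This curve is $\Lambda$-Lipschitz. Its $(1,2)$ entry takes the values
$\pm\sin\theta$ alternately, at points spaced by $\pi/(K\sigma)$. Suppose that
a control of cost at most $L$ has error at most $\theta/4$, and let $Q$ be the
$(1,2)$ entry of its propagator. Then $|Q|\le2\theta$ on $I$, and
$|Q'|\ge\theta K\sigma/(2\pi)$ somewhere in the middle third of $I$. Since
$\log(1/\theta)\le\log K+\sigma$ and $\sigma\ge1$, Lemma \ref{LEM_Bernstein}
gives $K\le C(3+\log K)$, with $C$ depending only on $I$. This fails for large
$K$. Hence $\cE_I(L)\ge\theta/4$.

(b), (c) For large $k$, take a control of cost at most $2^k$ and error at most
$\epsilon_k\le1$, where $\epsilon_k=C2^{-ks}$ or $Ce^{-c2^{k/\gamma}}$. Let
$P_k$ be a fixed entry of its propagator, and $Q_k=P_{k+1}-P_k$. The
corresponding entry of the target is $\sum_kQ_k$ plus an entire function. By
(\ref{EQ_type}) and Lemma \ref{LEM_Bernstein}, on any compact interval inside
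the interior of $I$,
\[
|Q_k^{(r)}|\le2\epsilon_kC^r(2^k+r)^r .
\]
In case (b), write $s=r+\beta$ with $0<\beta<1$. The increment of $Q_k^{(r)}$
over a distance $h$ is at most $C2^{-k\beta}\min(1,2^kh)$, and these bounds
sum to $O(h^\beta)$. In case (c),
$\sum_k\epsilon_k(2^k+r)^r\le C^{r+1}r^{\gamma r}$, which is the Gevrey
estimate.
\end{proof}

\subsection{If the control is nonnegative}
For an unbounded $B$, the controls of \cite{Ch13} are nonnegative. That
statement also extends to an arbitrary spectrum.

\begin{proposition}\label{PRO_sign}
Let $N=2$. Let Assumptions \ref{ASS_basic} (for $v\ge0$ only) and
\ref{ASS_chain} hold, and let the frequency $0$ be admissible. Let
$\hat\Upsilon:[0,1]\to U(2)$ be continuous with $\hat\Upsilon^0=\Id$, and let
$\varepsilon>0$. For every small enough $\delta$, some piecewise constant
$u:[0,T]\to\{0,\delta\}$ satisfies
\[
\Big||\langle\phi_j,\Upsilon^{u,\alpha}_{T,0}\phi_k\rangle|
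-|\langle\phi_j,\hat\Upsilon^\alpha\phi_k\rangle|\Big|<\varepsilon
\]
for all $\alpha\in[0,1]$ and $j,k\in\{1,2\}$.
\end{proposition}
\begin{proof}
Here $B_0=\mathrm{diag}(b_{11},b_{22})$. If $b_{11}=b_{22}$, adding a constant
to a signal only changes a scalar phase. All signals can then be made
nonnegative, and Proposition \ref{PRO_finite} and Lemma \ref{LEM_track} apply.

Otherwise, use positive multiples of the signals
$1+\mathrm{Re}(ce^{-\ii(\lambda_2-\lambda_1)t})$, $|c|\le1$. Up to a scalar
phase and an exchange of the two levels, Lemma \ref{LEM_track} lets us
approximate the propagator of
\[
x'=\ii\alpha\begin{pmatrix}1&q(t)\\\overline{q(t)}&-1\end{pmatrix}x
\]
for any small step function $q$, hence for any small continuous $q$. Take a
real $\chi\in C_c^\infty(0,2)$ and
$q(t)=\mu\chi(\mu^2t)e^{\ii\mu^2t^2}$ on $[0,2/\mu^2]$, with $\mu>0$ small.
Setting $x=e^{\mu^2t^2Y_0/2}y$ and $s=\mu t-\alpha/\mu$ preserves the moduli
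and gives
\[
\frac{\dd y}{\dd s}=\ii\begin{pmatrix}-s&g\\g&s\end{pmatrix}y,
\qquad g=\alpha\chi(\alpha+\mu s).
\]
We may let $s$ range over $\mathbf R$, since $g$ vanishes outside the original
interval.

On $|s|\ge S$, this matrix is diagonalized by a rotation of angle
$\pm\frac12\arctan(g/s)$. The size and total variation of the angle there are
$O(1/S+\mu|\log\mu|)$. So the propagator over each of these two regions is
diagonal up to an error of that order. For constant $g$, the same holds with
$O(1/S)$. On $[-S,S]$, $g$ tends to the constant $\alpha\chi(\alpha)$ as
$\mu\to0$, uniformly in $\alpha$.

For constant $g$, the Landau--Zener formula \cite{Zener} states that the
squared modulus of the diagonal entries of the propagator over $[-S,S]$ tends
to $e^{-\pi g^2}$ as $S\to\infty$. Letting $\mu\to0$ and then $S\to\infty$, we
obtain the squared modulus $e^{-\pi\alpha^2\chi(\alpha)^2}$, uniformly in
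$\alpha$. Such functions are dense among the continuous maps $[0,1]\to[0,1]$
equal to $1$ at $0$. In $U(2)$, the modulus of one entry determines the other
three.
\end{proof}

\section{EXAMPLE: THE HYDROGEN ATOM}\label{SEC_example}

\subsection{Modeling}
Consider non-interacting hydrogen atoms in a linearly polarized field whose
strength varies across the sample. In atomic units, $H=L^2(\mathbf R^3)$ and
\[
A=\ii\Big(\frac\Delta2+\frac1{|x|}\Big),\qquad B=-\ii x_3 .
\]
The spectrum is mixed and $B$ is unbounded, so neither assumption of
\cite{Ch13} holds. The space $C_c^\infty(\mathbf R^3)$ is a core for $A$. The
symmetric operator $\ii(A+vB)$ commutes with complex conjugation, so it has a
self-adjoint extension.

Let $\phi_1$ be the ground state. For $2\le k\le N$, let $\phi_k$ be the bound
state with quantum numbers $(n,\ell,m)=(k,1,0)$. These functions decay
exponentially, and Assumption \ref{ASS_basic} holds with
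$\lambda_k=-1/(2k^2)$.

\subsection{Result}
Fix $k\ge2$ and $\nu=\lambda_k-\lambda_1\ge3/8$. The function $B\phi_1$ has
$(\ell,m)=(1,0)$, so $B_\nu\phi_1=b_{k1}\phi_k$. The coefficient $b_{k1}$ is a
dipole moment of the Lyman series and is nonzero \cite[Sec.~63]{BS}. For
$j\ge2$, the energy $\lambda_j+\nu$ is positive and is not an eigenvalue, so
$B_\nu\phi_j=0$. Finally, $\lambda_j-\nu<-3/8$ is an eigenvalue only if it is
the simple eigenvalue $-1/2$, that is, only if $j=k$.

Every pair $\{1,k\}$ is thus a non-resonant transition, although its frequency
is above the ionization threshold of all the excited states. Assumption
\ref{ASS_chain} holds for every $N$. By Proposition \ref{PRO_full}, a
Lipschitz target on $[0,1]$ starting at $\Id$ is reached within $\varepsilon$
at cost $O(1/\varepsilon)$. By Proposition \ref{PRO_rates}, an analytic target
on $[\alpha_0,1]$, $\alpha_0>0$, is reached at cost $O(\log(1/\varepsilon))$.

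\section{CONCLUSIONS}

\subsection{Some comments on the result}
Under the rank condition, for a bounded coupling and $\alpha_0>0$, the rates
of Proposition \ref{PRO_rates} are those of linear approximation by
trigonometric polynomials of degree $L$, and they are optimal. Neither the
number of levels nor the depth of the brackets changes the exponents.

The controls are weak and may be very long, since (\ref{EQ_ergodic}) comes
with no rate for a general spectrum. The restriction to $SU(N)$ cannot be
removed in general: if $H=\LN$ and $\mathrm{tr}\,B=0$, the determinant of the
propagator does not depend on $\alpha$.

\subsection{Perspectives}
We do not know whether Assumption \ref{ASS_rank} alone gives the estimate of
Proposition \ref{PRO_full}(b) down to $\alpha=0$, or the exponential rate for
analytic targets. Lower bounds for unbounded couplings, and sharp estimates of
the time under spectral gap conditions, are also left open.

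\end{document}
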